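# Fractional powers of the wall factor in the Kardar-Parisi-Zhang equation on the half-line

Claude

*Autonomous unpublished manuscript*

## Abstract

**Krajenbrink and Le Doussal solved the Kardar-Parisi-Zhang (KPZ) equation on the half-line with a hard wall and a Brownian initial condition of drift $-a<0$. Their Fredholm Pfaffian for the height at the wall depends on $a$ only through the factor $\Gamma(a-w)/\Gamma(a+w)$. We determine the real powers $\theta$ to which this factor can be raised. For every $a>0$, the modified Pfaffian describes the hard-wall problem at all times, for some random nonnegative initial measure, if and only if $\theta\in\{0\}\cup[1,\infty)$. For $0<\theta<1$ it is not a Laplace transform at any time. More generally, we obtain an exactly solvable initial condition for every bounded measurable exponent function $\theta(s)\geqslant1$ on $[a,\infty)$. These initial conditions are subsequential limits of explicit ones, built with a nonlinear random operation that cancels a row of the log-gamma polymer. In the critical region $a=\epsilon t^{-1/3}$, with $\epsilon>0$, we obtain a crossover distribution for every real $\theta\geqslant1$. The case $\theta=1$ is that of Baik and Rains.**

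## 1 Introduction

The KPZ equation [1] models a randomly growing interface of height $h(x,t)$. Its Cole-Hopf transform $Z=e^h$ is the partition function of a directed polymer and solves

$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z,\tag{1}$$

where $\xi$ is a space-time white noise. On the half-line one imposes $\partial_xZ=AZ$ at $x=0$. The value $A=+\infty$ is the hard wall $Z(0,t)=0$.

For the droplet initial condition, the law of the height at the wall was first computed for $A=+\infty$, $0$ and $-\frac12$ [2, 3, 4]. Krajenbrink and Le Doussal [5] then treated all $A\geqslant-\frac12$ by the replica Bethe ansatz. Using a theorem of Parekh [6], they worked with the hard wall and the initial condition $e^{B(x)-ax}$, where $B$ is a Brownian motion and $a=A+\frac12$. Their answer is a Fredholm Pfaffian in which $a$ enters through the *wall factor*

$$g_a(w)=\frac{\Gamma(a-w)}{\Gamma(a+w)}.$$

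Imamura, Mucciconi and Sasamoto [7] proved this formula and its convergence to the crossover distribution of Baik and Rains [8].

The calculation in [5] rests on a factorization of the overlap between the initial condition and the Bethe states, which its authors point out is exceptional. It is natural to ask how large the class of initial conditions solved by the same Pfaffian is. The later examples known to us, for the KPZ equation [9, 10] and for the log-gamma polymer [7, 11], replace $g_a$ by a finite product of wall factors. There is one factor for each special row of the polymer. Formulas for general initial data exist at zero temperature, see for instance [12], but they do not cover (1) at finite time.

There is a structural reason to expect only products. Rows correspond to variables in a half-space Macdonald process [13], and a positive specialization contains each variable a nonnegative integer number of times [14]. A factor $1/g_c$, or a non-integer power of $g_a$, has no such interpretation.

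The aim of this paper is to show that both nevertheless occur for genuine initial conditions, and to find the exact range of powers when $a>0$. That range is $\{0\}\cup[1,\infty)$. It has the shape of a Wallach set, like the set of admissible degrees of freedom of a Wishart matrix [15].

Our only input from exact solvability is the following result. Throughout, $\gamma(p)$ denotes a Gamma variable of shape $p$ and unit scale, with $\gamma(0)=0$. Different occurrences are independent.

**Theorem 1.1** ([7, Theorem 5.10]). *Let $b,\beta_1,\dots,\beta_n>0$. Give the site $(j,i)$ the weight $1/\gamma(\beta_i+\beta_j)$ if $j>i$ and $1/\gamma(b+\beta_i)$ if $j=i$. Let $Z^{\rm hs}$ be the sum of the products of weights along up-right paths from $(1,1)$ to $(n,n)$ in $\{j\geqslant i\}$. Put $\Psi=g_b\prod_jg_{\beta_j}$ and*

$$\mathcal K(x,y)=\iint_{(d+i\mathbb R)^2}\frac{dw\,dz}{(2i\pi)^2}\,\frac{\sin\pi(w-z)}{\sin\pi(w+z)}\,\Gamma(2w)\Gamma(2z)\Psi(w)\Psi(z)\,e^{-xw-yz},$$

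*where $0<d<\min(\frac12,b,\beta_1,\dots,\beta_n)$. Assume $nd>5$, the only case we need. Then for $\varsigma>0$,*

$$\mathbb E\,e^{-\varsigma Z^{\rm hs}}={\rm Pf}\big(J-\mathcal L[\mathcal K]\big)_{\mathbb L^2(-\log\varsigma,\infty)},\qquad \mathcal L[\mathcal K]=\begin{pmatrix}\mathcal K&-\partial_y\mathcal K\\-\partial_x\mathcal K&\partial_x\partial_y\mathcal K\end{pmatrix}.\tag{2}$$

Our strategy has three steps.

1. We construct random sources which turn a polymer row of parameter $c$ into a row of parameter $a<c$. This produces the factor $g_a/g_c$, but only when the polymer contains a row of parameter $c$.
2. We remove that restriction. The continuum limit uses $n$ rows of parameter about $\sqrt n$. The error in the formula is therefore an analytic function of $c$ with a zero of order about $n$ at distance about $\sqrt n$. The Schwarz lemma forces it to vanish in the limit.
3. We interlace many pairs $(a,c)$ to reach real exponents.

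Several ingredients have predecessors. The exchange of two rows in Lemma 3.1 combines Lusztig's braid relation [16] with the beta-gamma algebra. It is a discrete relative of the opposite drift theorem of Matsumoto and Yor [17]; see also [18]. The recursion (9) is that of the strict-weak polymer [19]. Our nonlinear step uses the squared Bessel transition kernel, and its analysis is an intertwining in the style of Rogers and Pitman [20]. The closest earlier construction known to us is the state-dependent polymer recursion of Corwin, Matveev and Petrov [21], in the full space.

## 2 Presentation of the main results

We study (1) with the hard wall. As in [5], the observables are

$$\hat Z(t)=\lim_{\kappa\to0^+}\frac{Z(\kappa,t)}{\kappa},\qquad H(t)=\log\hat Z(t)+\frac t{12}.$$

We encode the initial data by the measure $\nu(dx)=xZ(x,0)\,dx$ and define $\hat Z(t)$ by its chaos expansion. Let $p_t(x,y)$ be the Dirichlet heat kernel of $\partial_x^2$, and set

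$$q_t(x)=\frac{e^{-x^2/4t}}{2\sqrt\pi\,t^{3/2}},\qquad b_x(\mathbf s,\mathbf y)=\frac{p_{s_1}(x,y_1)\cdots p_{s_k-s_{k-1}}(y_{k-1},y_k)\;y_kq_{t-s_k}(y_k)}{x\,q_t(x)}.$$

Thus $b_x$ is the joint density of a three-dimensional Bessel bridge from $x$ to $0$. It extends continuously to $x=0$. Then

$$\hat Z(t)=\int_{[0,\infty)}\mathcal W_t(x)\,q_t(x)\,\nu(dx),\qquad \mathcal W_t(x)=1+\sum_{k\geqslant1}2^{k/2}\int_{0<s_1<\dots<s_k<t}\int_{\mathbb R_+^k}b_x(\mathbf s,\mathbf y)\prod_i\xi(dy_i,ds_i).\tag{3}$$

The variable $\mathcal W_t(x)$ is a normalized polymer partition function. It is nonnegative and has mean one.

An *initial condition* is a random nonnegative measure $\nu$ on $[0,\infty)$, independent of $\xi$, such that $\int q_t\,d\nu<\infty$ almost surely for every $t>0$. The measure $\delta_0$ is the droplet at the hard wall.

### 2.1 Finite time

For a function $\Psi$ on $d+i\mathbb R$, with $0<d<\frac12$, put

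$$f_1(w)=\Gamma(2w)\cos(\pi w)\Psi(w),\qquad f_2(w)=\Gamma(2w)\frac{\sin\pi w}{\pi}\Psi(w),$$

and define the $2\times2$ kernel

$$K_{ij}(r,r')=\iint_{(d+i\mathbb R)^2}\frac{dw\,dz}{(2i\pi)^2}\,\frac{w-z}{w+z}\,f_i(w)f_j(z)\,e^{-rw-r'z}.\tag{4}$$

With $\sigma_\varsigma(r)=\varsigma/(\varsigma+e^{-r})$ and $\rho_k(r_1,\dots,r_k)={\rm Pf}[K(r_i,r_j)]_{i,j\leqslant k}$, let

$$\mathcal F[\Psi](\varsigma)=1+\sum_{k\geqslant1}\frac{(-1)^k}{k!}\int_{\mathbb R^k}\rho_k(r_1,\dots,r_k)\prod_i\sigma_\varsigma(r_i)\,dr_i.\tag{5}$$

Let $\Phi$ be analytic in a strip $0<{\rm Re}\,w<a$, with at most polynomial growth in closed substrips. We say that an initial condition has *symbol* $\Phi$ if

$$\mathbb E\big[\exp(-\varsigma e^{H(t)})\big]=\mathcal F\big[\Phi(w)e^{tw^3/3}\big](\varsigma)\qquad\text{for all }t,\varsigma>0.\tag{6}$$

The right side does not depend on $d\in(0,\min(a,\frac12))$. In this language, the main formula of [5] says that $Z(x,0)=e^{B(x)-ax}$ has symbol $g_a$. Powers of $g_a$ are defined with the principal branch of $\log\Gamma$.

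**Theorem 2.1.** *Let $a>0$ and $\theta\in\mathbb R$. An initial condition with symbol $g_a^\theta$ exists if and only if*

$$\theta\in\{0\}\cup[1,\infty).$$

*If $\theta<1$ is not an integer, then there is no $t>0$ for which $\mathcal F[g_a^\theta e^{tw^3/3}]$ is the Laplace transform of a nonnegative random variable.*

The existence part holds for a much larger family. Let $\psi=\Gamma'/\Gamma$ and

$$\ell_s(w)=\psi(s+w)-\psi(s-w)-2w\psi'(s),\qquad\text{so that}\qquad g_a(w)\,e^{2\psi(a)w}=\exp\int_a^\infty\ell_s(w)\,ds.\tag{7}$$

**Theorem 2.2.** *Let $a>0$ and let $\theta:[a,\infty)\to[1,\infty)$ be bounded and measurable. There is an initial condition with symbol*

$$\Phi_\theta(w)=\exp\int_a^\infty\theta(s)\,\ell_s(w)\,ds.$$

Up to normalization, finite products of wall factors correspond to nondecreasing integer-valued $\theta$. Theorem 2.2 removes both restrictions. Theorem 2.1 shows that its lower bound $1$ cannot be replaced by a smaller constant.

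The initial conditions of Theorem 2.2 are limits of explicit ones, which we now describe. Fix $0<a<c$ and positive *transverse parameters* $b_1,\dots,b_m$. The *branching line* $\mathsf B_{a,c}$ sends $x\in(0,\infty)^m$ to the random vector $x+Y$, where

$$Y_0=0,\qquad Y_j=\frac{x_j\,\big(\gamma(c-a)+\gamma(P_j)\big)}{\gamma(a+b_j)}.\tag{8}$$

Here $P_j$ is Poisson with mean $Y_{j-1}/x_j$, given the earlier steps.

Now take $0<a_0\leqslant a_1\leqslant\dots\leqslant a_M$, and $c_m>a_m$ for $1\leqslant m\leqslant M$. Start from $W^{(0)}=(1)$. Given $W^{(m-1)}=(W_0,\dots,W_{m-1})$, put $W_{-1}=0$ and

$$V_k=W_{k-1}+\gamma(c_m-a_k)\,W_k\quad(0\leqslant k<m),\qquad W^{(m)}=\big(\mathsf B_{a_m,c_m}V,\ 1\big).\tag{9}$$

The transverse parameters of this branching line are $a_0,\dots,a_{m-1}$. Finally, take $W=W^{(M)}$ and independent standard Brownian motions $B_k$. Set $Z_{-1}=0$ and

$$Z_k(x)=e^{B_k(x)-a_kx}\Big(W_k+\int_0^xe^{-B_k(y)+a_ky}Z_{k-1}(y)\,dy\Big),\qquad0\leqslant k\leqslant M.\tag{10}$$

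**Theorem 2.3.** *For these parameters, the initial condition $Z(x,0)=Z_M(x)$ has symbol*

$$\Phi_{\mathbf c}=g_{a_0}\prod_{m=1}^M\frac{g_{a_m}}{g_{c_m}}.$$

For example, $M=1$ gives $W_1=1$ and $W_0=\gamma(c_1-a_0)\big(1+\gamma(c_1-a_1)/\gamma(a_0+a_1)\big)$.

### 2.2 Large time limit

For $\epsilon>0$ and $\theta\geqslant0$, define

$$\mathcal K^{\epsilon,\theta}(x,y)=\frac14\iint_{(\epsilon/2+i\mathbb R)^2}\frac{dw\,dz}{(2i\pi)^2}\,\frac{w-z}{wz(w+z)}\Big(\frac{\epsilon+w}{\epsilon-w}\Big)^{\theta}\Big(\frac{\epsilon+z}{\epsilon-z}\Big)^{\theta}e^{-xw-yz+\frac{w^3+z^3}3}$$

and $F^{(\epsilon,\theta)}(s)={\rm Pf}(J-\mathcal L[\mathcal K^{\epsilon,\theta}])_{\mathbb L^2(s,\infty)}$. For $\theta=0$ this is the GSE Tracy-Widom distribution $F_4$, in the normalization of [5]. For $\theta=1$ it is the Baik-Rains crossover distribution [7, Theorem 1.7 and Corollary 6.8].

**Theorem 2.4.**

*(i) For a fixed initial condition as in Theorem 2.2, $\mathbb P(H(t)\leqslant st^{1/3})\to F_4(s)$ as $t\to\infty$.*

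*(ii) Fix $\epsilon>0$ and a real $\theta\geqslant1$. Then $F^{(\epsilon,\theta)}$ is a continuous distribution function. For initial conditions with symbol $g_a^\theta$, where $a=\epsilon t^{-1/3}$,*

$$\lim_{t\to\infty}\mathbb P\big(H(t)\leqslant st^{1/3}\big)=F^{(\epsilon,\theta)}(s).$$

*(iii) For $\epsilon>0$ and $\theta>0$ with $\theta\neq1$, as $s\to+\infty$,*

$$1-F^{(\epsilon,\theta)}(s)\sim\frac{\theta-1}{\Gamma(\theta)^2}\,(2\epsilon s)^{2\theta-4}\,e^{\frac23\epsilon^3-2\epsilon s}.\tag{11}$$

By (11), the laws with $\theta>1$ are pairwise distinct. For $0<\theta<1$, the function $F^{(\epsilon,\theta)}$ exceeds $1$ at large $s$, so the gap persists at large time.

## 3 Cancelling a row of the log-gamma polymer

### 3.1 Exchange and cancellation of lines

Fix positive transverse parameters $b_1,\dots,b_m$. An *ordinary line* with parameter $a>0$ and source $u\geqslant0$ sends $x\in[0,\infty)^m$ to $y=\mathsf T_a^ux$, where

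$$y_0=u,\qquad y_j=\frac{y_{j-1}+x_j}{\gamma(a+b_j)}\quad(1\leqslant j\leqslant m).$$

We use the following form of the beta-gamma algebra. Let $\gamma,U,\gamma'$ be independent Gamma variables of shapes $p,\kappa,p+\kappa$. Then

$$\gamma+U,\qquad\frac{U\gamma'}{\gamma+U},\qquad\frac{\gamma\gamma'}{\gamma+U}\tag{12}$$

are independent Gamma variables of shapes $p+\kappa,\kappa,p$. Indeed, $\gamma+U$ and $\gamma'$ are independent, have the same law, and are jointly independent of $\gamma/(\gamma+U)$. So they may be swapped.

**Lemma 3.1** (exchange). *Let $0<a<c$ and $u,v\geqslant0$, and let $U=\gamma(c-a)$. Then*

$$\mathsf T_a^v\,\mathsf T_c^u\,x\ \overset d=\ \mathsf T_c^v\,\mathsf T_a^{u+Uv}\,x.$$

*In particular, the law of $\mathsf T_a^0\mathsf T_c^ux$ is symmetric in $a$ and $c$.*

*Proof.* Write the right side as

$$\gamma_jy_j=y_{j-1}+x_j,\qquad\gamma'_jz_j=z_{j-1}+y_j,\qquad y_0=u+Uv,\quad z_0=v.$$

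Set $U_0=U$ and

$$\tilde\gamma_j=\gamma_j+U_{j-1},\qquad U_j=\frac{U_{j-1}\gamma'_j}{\tilde\gamma_j},\qquad\tilde\gamma'_j=\frac{\gamma_j\gamma'_j}{\tilde\gamma_j},\qquad\tilde y_j=y_j-U_jz_j.$$

Substitution gives $\tilde y_0=u$ and

$$\tilde\gamma_j\tilde y_j=\tilde y_{j-1}+x_j,\qquad\tilde\gamma'_jz_j=z_{j-1}+\tilde y_j.$$

By (12) and induction on $j$, the variables $(\tilde\gamma_i,\tilde\gamma'_i)_{i\leqslant j}$ and $U_j$ are independent, with shapes $c+b_i$, $a+b_i$ and $c-a$. Hence $z$ also has the law of the left side. ∎

**Lemma 3.2** (cancellation). *For $0<a<c$ and $x\in(0,\infty)^m$,*

$$\mathsf T_c^0\,\mathsf B_{a,c}\,x\ \overset d=\ \mathsf T_a^0\,x.$$

*Proof.* Put $\kappa=c-a$. Write (8) as $Y_j=Q_j/\gamma_j$, where $Q_j$ is the numerator. Let $X=\mathsf T_c^0(x+Y)$, with denominators $\gamma'_j$. We prove two statements together by induction on $j$:

- $(X_1,\dots,X_j)$ has the law of the first $j$ coordinates of $\mathsf T_a^0x$;
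- $Y_j=U_jX_j$, where $U_j$ is a Gamma variable of shape $\kappa$ independent of $(X_1,\dots,X_j)$.

They hold for $j=0$, since $X_0=Y_0=0$. Given all earlier steps, $Q_j$ has Laplace transform

$$(1+\lambda x_j)^{-\kappa}\exp\Big(-\frac{\lambda Y_{j-1}}{1+\lambda x_j}\Big).$$

Averaging over $U_{j-1}$ turns this into $(1+\lambda(X_{j-1}+x_j))^{-\kappa}$. Therefore $Q_j=(X_{j-1}+x_j)U$, where $U$ has shape $\kappa$ and is independent of $(X_1,\dots,X_{j-1},\gamma_j,\gamma'_j)$. It follows that

$$X_j=\frac{X_{j-1}+x_j+Y_j}{\gamma'_j}=(X_{j-1}+x_j)\,\frac{\gamma_j+U}{\gamma_j\gamma'_j},\qquad\frac{Y_j}{X_j}=\frac{U\gamma'_j}{\gamma_j+U}.$$

Now (12), with $p=a+b_j$, gives both statements for $j$. ∎

### 3.2 A polymer with a hard wall and random sources

Take $n$ columns with positive parameters $\beta=(\beta_1,\dots,\beta_n)$. First cross them by $M+1$ *special rows*, with the sources $W=W^{(M)}$ of (9):

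$$X=\mathsf T_{a_M}^{W_M}\cdots\mathsf T_{a_0}^{W_0}\,0.\tag{13}$$

Let $\mathsf D$ delete the first remaining coordinate, together with its column. Define the number

$$\mathcal Z_M(\beta)=\mathsf T^0_{\beta_{n-1}}\mathsf D\cdots\mathsf T^0_{\beta_1}\mathsf D\,X.$$

Thus the $i$-th *bulk row* has parameter $\beta_i$ and occupies the columns $j>i$. The value at each site is the sum of its left and lower neighbours, divided by a Gamma variable. This rule is symmetric in the two directions, so a column also acts as an ordinary line on the preceding column.

**Proposition 3.3.**

*(a) The law of $\mathcal Z_M(\beta)$ is symmetric in $\beta_1,\dots,\beta_n$.*

*(b) $\mathcal Z_0(\beta)$ has the law of $Z^{\rm hs}$ with $b=a_0$.*

*(c) For $M\geqslant1$, $\ \mathcal Z_M(c_M,\beta_2,\dots,\beta_n)\overset d=\mathcal Z_{M-1}(a_M,\beta_2,\dots,\beta_n)$.*

*(d) For $M\geqslant1$, $\ \mathcal Z_M(\beta)$ stochastically dominates $\mathcal Z_{M-1}(\beta)$.*

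*Proof.* (a) The parameters $\beta_i,\beta_{i+1}$ occur in three places, which involve disjoint sets of weights.

First, the columns $i$ and $i+1$ cross the special rows and the bulk rows $1,\dots,i-1$. They have zero sources, and only the output of the second column is used later. By Lemma 3.1, the law of this output is symmetric in the two parameters.

Second, the site in column $i+1$ and bulk row $i$ has denominator $\gamma(\beta_i+\beta_{i+1})$. Call its value $u$.

Third, the bulk rows $i$ and $i+1$ act on the columns $j\geqslant i+2$, if there are any, by $\mathsf T^0_{\beta_{i+1}}\mathsf T^u_{\beta_i}$. This is again symmetric by Lemma 3.1.

(b) This is a limiting case of [13, Proposition 8.1]; we include a direct proof. Let $x^{(i)}$ be the vector of half-space partition functions from $(1,1)$ to $(j,i)$, for $j>i$. Put $x^{(0)}=(1,0,\dots,0)$. Then

$$x^{(i)}=\mathsf T^u_{\beta_i}\mathsf Dx^{(i-1)},\qquad u=x_i^{(i-1)}/\gamma(b+\beta_i),\qquad Z^{\rm hs}=\mathsf T_b^0x^{(n-1)}.$$

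By Lemma 3.1,

$$\mathsf T_b^0x^{(i)}\overset d=\mathsf T^0_{\beta_i}\mathsf T_b^u\mathsf Dx^{(i-1)}\overset d=\mathsf T^0_{\beta_i}\mathsf D\,\mathsf T_b^0x^{(i-1)}.$$

Iterate, and note that $\mathsf T_b^0x^{(0)}=\mathsf T_b^1\,0$.

(c) Write $a=a_M$ and $c=c_M$. In the model $\mathcal Z_{M-1}$, insert a row with parameter $c$ and source $0$ below all the others. This changes nothing. Move it above the $M$ special rows by applying Lemma 3.1 repeatedly. The sources change exactly as in (9). Hence, for every $\beta$,

$$\mathcal Z_{M-1}(\beta)\overset d=\text{the model with special rows }a_0,\dots,a_{M-1},c\text{ and sources }(V,1).\tag{14}$$

Now compare the first column on the two sides of (c), using (14) on the right. On the lowest $M$ rows its values are $\mathsf T_c^0\mathsf B_{a,c}V$ on the left and $\mathsf T_a^0V$ on the right. These have the same law by Lemma 3.2; call the vector $y$. On the top special row the value is $u=(1+y_{M-1})/\gamma(a+c)$ on both sides.

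On the remaining columns, the top special row and the first bulk row act by $\mathsf T_c^0\mathsf T_a^u$ on the left and by $\mathsf T_a^0\mathsf T_c^u$ on the right. These agree in law by Lemma 3.1. All other rows coincide.

(d) To pass from (14) to $\mathcal Z_M(\beta)$, one replaces $V$ by $\mathsf B_{a,c}V\geqslant V$ and lowers one row parameter from $c$ to $a$. Both changes increase the partition function stochastically. ∎

## 4 Generating function in terms of a Fredholm Pfaffian

In this section we prove Theorem 2.3.

### 4.1 Bounds on the Pfaffian and on the wall factor

Fix $0<d<\frac12$ and put $\|\Psi\|=\int_{\mathbb R}|\Psi(d+iy)|(1+|y|)^2\,dy$.

**Lemma 4.1.** *On functions of finite norm, $\Psi\mapsto\mathcal F[\Psi](\varsigma)$ is continuous and analytic. With $u=\varsigma^{2d}\|\Psi\|^2$ and a constant $C=C(d)$,*

$$|\mathcal F[\Psi](\varsigma)-1|\leqslant Cu\,e^{Cu^2}.\tag{15}$$

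*Moreover, $\mathcal F[\lambda^w\Psi](\varsigma)=\mathcal F[\Psi](\lambda\varsigma)$ for $\lambda>0$, and $\mathcal F[\Psi](\varsigma)$ equals the Fredholm Pfaffian in (2) built from $\Psi$.*

*Proof.* Stirling's formula gives $|\Gamma(2w)|e^{\pi|y|}\leqslant C(1+|y|)^{1/2}$ for $w=d+iy$. Hence $|K_{ij}(r,r')|\leqslant C\|\Psi\|^2e^{-d(r+r')}$. By Hadamard's inequality,

$$|\rho_k|\leqslant(2k)^{k/2}(C\|\Psi\|^2)^k\prod_ie^{-2dr_i}.$$

Also $\int\sigma_\varsigma(r)e^{-rv}dr=\pi\varsigma^v/\sin\pi v$ for $0<{\rm Re}\,v<1$. So the $k$-th term of (5) is a continuous homogeneous polynomial in $\Psi$, bounded by $(2k)^{k/2}(Cu)^k/k!$. This gives (15), continuity and analyticity. The scaling identity follows by shifting $r$.

For the last claim, take the contour integrals outside the Pfaffian in the $k$-th term of each series, and integrate over the real variables. Each pair $(w,z)=(w_{2p-1},w_{2p})$ then carries $\varsigma^{w+z}$ times a factor

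$$\frac{\cos\pi w\,\sin\pi z}{\sin\pi(w+z)}\quad\text{in (5)},\qquad\frac z{w+z}\quad\text{in (2)}.$$

The antisymmetric parts of these factors are $-\frac12\frac{\sin\pi(w-z)}{\sin\pi(w+z)}$ and $-\frac12\frac{w-z}{w+z}$. After antisymmetrization in all variables, both terms equal

$$\frac1{(2k)!}\int{\rm Pf}\Big[\frac{w_i-w_j}{w_i+w_j}\Big]\,{\rm Pf}\Big[\frac{\sin\pi(w_i-w_j)}{\sin\pi(w_i+w_j)}\Big]\prod_{i=1}^{2k}\Gamma(2w_i)\Psi(w_i)\varsigma^{w_i}\frac{dw_i}{2i\pi}.$$

All these integrals converge absolutely. ∎

For the symbol $g_a$, the equivalence of the two forms is in [7, Section 7.3]. The scaling identity shows that multiplying an initial condition by $\lambda$ multiplies its symbol by $\lambda^w$.

**Lemma 4.2.** *Let $w=d+iy$. For real $s>d$ and complex $c$ with ${\rm Re}\,c\geqslant1$,*

$$|g_s(w)|\leqslant g_s(d)\Big(1+\frac{y^2}{(s+d)^2}\Big)^{-d},\qquad\frac1{|g_c(w)|}\leqslant C\,(|c|+|y|)^{2d}\,e^{\pi\min(|y|,|{\rm Im}\,c|)}.$$

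*Proof.* We use the product formula

$$\frac{\Gamma(x)^2}{|\Gamma(x+iy)|^2}=\prod_{l\geqslant0}\Big(1+\frac{y^2}{(x+l)^2}\Big),\qquad x>0.\tag{16}$$

The function $\varphi(x)=2y^2/(x(x^2+y^2))$ is nonincreasing. Hence

$$2\log\frac{|g_s(w)|}{g_s(d)}=-\int_{-d}^d\sum_{l\geqslant0}\varphi(s+v+l)\,dv\leqslant-2d\int_{s+d}^\infty\varphi(x)\,dx.$$

The last integral is $\log(1+y^2/(s+d)^2)$, which proves the first bound.

For $c=p+iq$ we have

$$\frac1{|g_c(w)|}=\frac{|\Gamma(p+d+i|q+y|)|}{|\Gamma(p-d+i|q-y|)|}.$$

Join the two arguments by a horizontal segment of length $2d$ and a vertical segment of length $2\min(|q|,|y|)$. In the half-plane ${\rm Re}\,\zeta\geqslant\frac12$ one has ${\rm Re}\,\psi(\zeta)\leqslant\log|\zeta|+C$ and $|{\rm Im}\,\psi(\zeta)|\leqslant\pi/2$. Integrating along the segments proves the second bound. ∎

### 4.2 Proof of Theorem 2.3

Fix $a_0,\dots,a_M$, $t$ and $\varsigma$. Constants may depend on these data. Choose $0<d<\min(a_0,\frac1{8(M+1)})$, and put

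$$\alpha=\sqrt{n/t},\qquad\lambda_n=e^{2n\psi(\alpha)},\qquad c_*=a_M+1.$$

We always take $n$ large. Define

$$L_n(\mathbf c;\beta)=\mathbb E\,e^{-\varsigma\lambda_n\mathcal Z_M(\beta)},\qquad R_n(\mathbf c;\beta)=\mathcal F\Big[\Phi_{\mathbf c}\,\lambda_n^w\prod_jg_{\beta_j}\Big](\varsigma),\qquad\Delta_n=L_n-R_n.$$

We omit $\beta$ from the notation when all $\beta_j=\alpha$. Let $L(\mathbf c)$ and $R(\mathbf c)$ be the left and right sides of (6), for the initial condition (10) and the function $\Phi_{\mathbf c}$. We must show that $L=R$.

**Step 1: analytic continuation of the expectations.** The vector $W$ is a fixed measurable function of two independent families of variables. The first consists of $M(M+1)$ Gamma variables with shapes of the form $c_m-a_k$, where $k\leqslant m$. The law of the second does not depend on $\mathbf c$.

Thus $L_n$ and $L$ are integrals of functions bounded by $1$ against products of densities $x^{\kappa-1}e^{-x}/\Gamma(\kappa)$. They extend analytically to

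$$\Omega=\{\mathbf c\in\mathbb C^M:\ {\rm Re}\,c_m>a_m\text{ for all }m\}.$$

For ${\rm Re}\,\kappa\geqslant\frac12$, formula (16) bounds the total variation of such a density by

$$\frac{\Gamma({\rm Re}\,\kappa)}{|\Gamma(\kappa)|}\leqslant\sqrt{\cosh(\pi\,{\rm Im}\,\kappa)}.$$

Consequently $|L_n(\mathbf c)|\leqslant e^{C\alpha}$ on the polydisc

$$\mathbb D_n=\{\mathbf c:\ |c_m-\alpha|<\alpha-c_*\text{ for all }m\}.$$

**Step 2: the same bound for the Pfaffians.** By Lemma 4.1 and Stirling's formula, $R_n$ and $R$ are analytic on $\Omega$. Taylor expansion gives, for fixed $w$,

$$\log\big(\lambda_n^wg_\alpha(w)^n\big)=-\tfrac n3\psi''(\alpha)w^3+O(n\alpha^{-4})\longrightarrow\tfrac t3w^3.\tag{17}$$

By Lemma 4.2, for $\mathbf c\in\mathbb D_n$ and $w=d+iy$,

$$|\Phi_{\mathbf c}\lambda_n^wg_\alpha^n|\leqslant C\prod_m(|c_m|+|y|)^{2d}\;e^{\pi M\min(|y|,\alpha)}\Big(1+\frac{y^2}{4\alpha^2}\Big)^{-dn}.$$

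Split the last factor into two equal factors. One is at most $\exp(-dt\min(|y|,\alpha)^2/10)$ and absorbs the exponential. The other equals $(1+ty^2/4n)^{-dn/2}$. This decreases with $n$, so it is at most $C(1+|y|)^{-5}$. Therefore

$$|\Phi_{\mathbf c}\lambda_n^wg_\alpha^n|\leqslant C\,(1+|y|)^{2dM-5}\prod_m|c_m|^{2d}.\tag{18}$$

On $\mathbb D_n$ the norm of this function is at most $C\alpha^{2dM}\leqslant C\alpha^{1/4}$. By (15) and Step 1, there is a constant $C_0$, independent of $n$, such that

$$|\Delta_n(\mathbf c)|\leqslant e^{C_0\alpha}\qquad\text{on }\mathbb D_n.\tag{19}$$

**Step 3: the limit $n\to\infty$.** Fix a real $\mathbf c$ with all $c_m>c_*$. By (17), (18) and dominated convergence, $R_n(\mathbf c)\to R(\mathbf c)$. The intermediate disorder limit, Lemma A.2 below, gives $L_n(\mathbf c)\to L(\mathbf c)$.

If $M=0$, then $\Delta_n=0$ by Theorem 1.1 and Proposition 3.3(b), and the proof is complete. Assume from now on that $M\geqslant1$.

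**Step 4: a zero of high order.** Suppose that $c_1,\dots,c_M$ occur at distinct positions of $\beta$. Apply parts (a) and (c) of Proposition 3.3 to $c_M$, then to $c_{M-1}$, and so on. This gives $\mathcal Z_M(\beta)\overset d=\mathcal Z_0(\beta')$, where $\beta'$ is obtained by replacing each $c_m$ by $a_m$. Since

$$g_{a_0}\prod_jg_{\beta'_j}=\Phi_{\mathbf c}\prod_jg_{\beta_j},$$

Theorem 1.1 and Proposition 3.3(b) yield $\Delta_n(\mathbf c;\beta)=0$.

Let $N=\lfloor n/M\rfloor$. Take $\beta$ with distinct entries close to $\alpha$, and select $M$ disjoint groups of $N$ entries. Then $\Delta_n(\cdot\,;\beta)$ vanishes on the Cartesian product of these groups. So do its mixed divided differences of order less than $N$ in each variable.

Now let $\beta\to(\alpha,\dots,\alpha)$ at fixed $n$. Then $\Delta_n(\cdot\,;\beta)\to\Delta_n$ locally uniformly in $\mathbb D_n$. For $L_n$ this holds because Gamma laws are continuous in total variation. For $R_n$ it follows from Lemmas 4.1 and 4.2. By Cauchy's formula, the divided differences converge to Taylor coefficients. Hence $\Delta_n$ vanishes to total order at least $N$ at the centre of $\mathbb D_n$.

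**Step 5: the Schwarz lemma.** Fix $h>C_0M/t$ and a real $\mathbf c$ with all $c_m>c_*+h$. For large $n$, the function

$$\zeta\mapsto\Delta_n\big(\alpha+\zeta(c_1-\alpha),\dots,\alpha+\zeta(c_M-\alpha)\big)$$

is analytic for $|\zeta|<(\alpha-c_*)/(\alpha-c_*-h)$. It obeys the bound (19) and has a zero of order at least $N$ at $\zeta=0$. The Schwarz lemma at $\zeta=1$ gives

$$|\Delta_n(\mathbf c)|\leqslant e^{C_0\alpha}\Big(1-\frac h{\alpha-c_*}\Big)^N\leqslant\exp\Big(C_0\alpha-\frac{hN}\alpha\Big).$$

Since $N/\alpha\sim t\alpha/M$, this tends to $0$. By Step 3, $L=R$ on a nonempty open subset of $\mathbb R^M$. Both functions are analytic on the connected domain $\Omega$, so they agree on all of $\Omega$. As $t$ and $\varsigma$ were arbitrary, Theorem 2.3 follows. ∎

## 5 From integer to real exponents

**Lemma 5.1.** *Let $\Phi_j$ and $\Phi$ be analytic, with polynomial growth in closed substrips, in a common strip $0<{\rm Re}\,w<a$. Suppose that $\nu_j$ has symbol $\Phi_j$, and that $\Phi_j\to\Phi$ pointwise and boundedly on a line $d+i\mathbb R$ with $0<d<\min(a,\frac12)$. Then a subsequence of $\nu_j$ converges in law, for the vague topology, to an initial condition with symbol $\Phi$.*

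*Proof.* By Lemma 4.1 the right sides of (6) converge. By (15) they tend to $1$ as $\varsigma\to0$, uniformly in $j$. Hence $(\hat Z_j(t))_j$ is tight for each $t$.

Given $\nu_j$, the variable $\hat Z_j(t)$ has mean $m_j(t)=\int q_t\,d\nu_j$. By Lemma A.1 its conditional second moment is at most $C_tm_j(t)^2$. The Paley-Zygmund inequality gives

$$\mathbb P\big(\hat Z_j(t)\geqslant\tfrac12m_j(t)\ \big|\ \nu_j\big)\geqslant\frac1{4C_t}.$$

So $(m_j(t))_j$ is tight for each $t$, and $(\nu_j)$ is tight for the vague topology on $[0,\infty)$.

Pass to a subsequence and apply the Skorokhod representation. We may assume that, almost surely, $\nu_j\to\nu$ vaguely and $\sup_jm_j(t')<\infty$ for every positive integer $t'$. Since $q_t/q_{t'}$ vanishes at infinity when $t<t'$, the finite measures $q_t\nu_j$ converge weakly to $q_t\nu$ for every $t$. In particular, $\nu$ is an initial condition.

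Use one independent noise for all $j$. By Lemma A.1, the map $x\mapsto\mathcal W_t(x)$ is bounded and continuous in $\mathbb L^2$. Hence, given the measures, $\hat Z_j(t)\to\hat Z(t)$ in $\mathbb L^2$. The identity (6) passes to the limit. ∎

*Proof of Theorem 2.2.* For fixed $w$ we have $\ell_s(w)=O(s^{-3})$ as $s\to\infty$. Since $|\psi'(x+iy)|\leqslant\psi'(x)$ for $x>0$, we also have, for $s>d$,

$${\rm Re}\,\ell_s(d+iy)=\int_{-d}^d{\rm Re}\,\psi'(s+v+iy)\,dv-2d\psi'(s)\leqslant\ell_s(d).\tag{20}$$

Divide $[a,a+j)$ into intervals of length $1/j$. Split each interval into at most two pieces. Define $\theta_j$ on these pieces using the floor and the ceiling of the average of $\theta$, in such a way that the average is preserved. Put $\theta_j=1$ on $[a+j,\infty)$.

The $\theta_j$ are uniformly bounded integer-valued step functions, they are at least $1$, and they converge to $\theta$ weak-$*$ in $\mathbb L^\infty$. Hence $\Phi_{\theta_j}\to\Phi_\theta$ pointwise. By (20) the convergence is bounded on $d+i\mathbb R$, and $\Phi_\theta$ is bounded in closed substrips.

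Decomposing into level sets, we can write

$$\theta_j=\mathbf 1_{[a,\infty)}+\sum_{m=1}^M\mathbf 1_{[a_m,c_m)},\qquad a=a_0\leqslant a_1\leqslant\dots\leqslant a_M.\tag{21}$$

This is where the hypothesis $\theta\geqslant1$ is used. By (7), $\Phi_{\theta_j}=\lambda^w\Phi_{\mathbf c}$ for some $\lambda>0$. By Theorem 2.3 it is the symbol of $\lambda Z_M(x)$. Lemma 5.1 completes the proof. ∎

*Existence in Theorem 2.1.* For a constant $\theta\geqslant1$, multiply the initial condition of Theorem 2.2 by $e^{-2\theta\psi(a)}$. By (7) the resulting symbol is $g_a^\theta$.

For $\theta=0$, consider the measures $e^{2\psi(b)}xe^{B(x)-bx}dx$, which converge to $\delta_0$ as $b\to\infty$. Their symbols $\exp\int_b^\infty\ell_s\,ds$ converge boundedly to $1$. So $\delta_0$ has symbol $1$, which is the hard-wall formula of [2, 5]. ∎

## 6 The forbidden exponents

Fix $a,t>0$ and $\theta\in\mathbb R$. Put $\Psi=g_a^\theta e^{tw^3/3}$ and $G(w)=\Gamma(2w)\Psi(w)$, and write $\mathcal F(\varsigma)=\mathcal F[\Psi](\varsigma)$. The function $G$ is analytic in the right half-plane cut along $[a,\infty)$. It has Gaussian decay on vertical lines there. Near $w=a$,

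$$G(w)=(a-w)^{-\theta}G_0(w),$$

where $G_0$ is analytic and $G_0(a)>0$.

### 6.1 The first term of the Pfaffian

Symmetrizing (4) gives

$$\rho_1(r)=K_{12}(r,r)=-\iint\frac{dw\,dz}{(2i\pi)^2}\,\frac{(w-z)\sin\pi(w-z)}{2\pi(w+z)}\,G(w)G(z)\,e^{-r(w+z)}.\tag{22}$$

For large $r$, move both contours to the line ${\rm Re}\,w=a+\frac12$, indented by a loop at distance $1/r$ around the cut. If either variable lies on a vertical part, the contribution is $O(r^Ce^{-(2a+1/2)r})$.

On the loops put $w=a-u/r$ and $z=a-v/r$. The middle factor in (22) is asymptotic to $(u-v)^2/(4ar^2)$, and is bounded by a constant times its modulus. We may therefore apply dominated convergence. Hankel's formula $\int u^{-p}e^u\,du/2i\pi=1/\Gamma(p)$ gives

$$\iint\frac{du\,dv}{(2i\pi)^2}\,(u-v)^2u^{-\theta}v^{-\theta}e^{u+v}=\frac2{\Gamma(\theta)\Gamma(\theta-2)}-\frac2{\Gamma(\theta-1)^2}=-\frac{2(\theta-1)}{\Gamma(\theta)^2}.$$

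Hence, as $r\to+\infty$,

$$\rho_1(r)=(C_\theta+o(1))\,r^{2\theta-4}e^{-2ar},\qquad C_\theta=\frac{G_0(a)^2}{2a}\,\frac{\theta-1}{\Gamma(\theta)^2}.\tag{23}$$

### 6.2 Non-integer exponents below one

Suppose that $\theta<1$ is not an integer, so that $C_\theta<0$. Let $m=\lfloor2a\rfloor+1$. We show that $(-\partial_\varsigma)^m\mathcal F<0$ for small $\varsigma$. This is impossible for the Laplace transform of a nonnegative variable.

For $j\geqslant1$,

$$(-\partial_\varsigma)^j\sigma_\varsigma(r)=-\frac{j!\,e^{jr}}{(1+\varsigma e^r)^{j+1}}.$$

The term $k=1$ of (5) therefore contributes

$$m!\int_{\mathbb R}\frac{e^{mr}\rho_1(r)}{(1+\varsigma e^r)^{m+1}}\,dr\ \sim\ C_\theta\,\Gamma(m-2a)\Gamma(1+2a)\;\varsigma^{2a-m}\,|\log\varsigma|^{2\theta-4}\qquad(\varsigma\to0).\tag{24}$$

To see this, note that the region $r\leqslant1$ contributes $O(1)$. On the rest, substitute $r=v+|\log\varsigma|$ and use (23). Dominated convergence applies because $(r/|\log\varsigma|)^{2\theta-4}\leqslant(1+|v|)^{|2\theta-4|}$ there.

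It remains to bound the terms $k\geqslant2$. Choose $\delta>0$ small and put $d'=a-\delta/2>d$. Each contour in (4) can be placed at real part $d$ or $d'$. With $e(r)=\min(e^{-2dr},e^{-2d'r})$, Hadamard's inequality gives

$$|\rho_k(r_1,\dots,r_k)|\leqslant(2k)^{k/2}C^k\prod_ie(r_i).\tag{25}$$

Let $I_j=\int|\partial_\varsigma^j\sigma_\varsigma(r)|\,e(r)\,dr$. For $\varsigma\leqslant1$,

$$I_0\leqslant C\varsigma^{2d},\qquad I_j\leqslant C\varsigma^{-2\delta}\quad(1\leqslant j<m),\qquad I_m\leqslant C\varsigma^{2a-m-2\delta}.$$

Indeed, for $j\geqslant1$ the region $r<0$ contributes $O(1)$, since $2d<1$. For $r>0$ use $(1+\varsigma e^r)^{-j-1}\leqslant(\varsigma e^r)^{-p}$. Take $p=2\delta$ if $j<m$, in which case $j\leqslant2a$. Take $p=m-2a+2\delta$ if $j=m$.

Differentiating the $k$-th term $m$ times produces $k^m$ products. If all derivatives fall on one factor, at least one factor $I_0$ remains. Otherwise each factor receives fewer than $m$ derivatives. By (25), termwise differentiation is justified, and the terms $k\geqslant2$ sum to

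$$O\big(\varsigma^{2a-m+2d-2\delta}+\varsigma^{-2m\delta}\big).$$

If $\delta<d$ and $2m\delta<m-2a$, this is negligible compared with (24). Thus $(-\partial_\varsigma)^m\mathcal F<0$ for small $\varsigma$.

### 6.3 The first moment and negative integers

Suppose that $a>\frac12$, or that $\theta$ is a negative integer. Then $G$ is analytic in a strip extending beyond ${\rm Re}\,w=\frac12$, so (25) holds with some $d'>\frac12$. In this case $I_1=O(1)$ and $I_0\to0$ as $\varsigma\to0$. Hence

$$-\mathcal F'(0^+)=\int_{\mathbb R}e^r\rho_1(r)\,dr.$$

Place both contours of (22) at real part $\frac12$. Fourier inversion sets $w=\frac12+ik$ and $z=\frac12-ik$. At these points, with $A=a-\frac12$,

$$\Gamma(2w)\Gamma(2z)=\frac{2\pi k}{\sinh2\pi k},\qquad g_a(w)g_a(z)=\frac1{A^2+k^2},\qquad\frac{w^3+z^3}3=\frac1{12}-k^2.$$

So any initial condition with symbol $g_a^\theta$ must satisfy

$$\mathbb E\,\hat Z(t)=\int_{\mathbb R}\frac{dk}\pi\,\frac{k^2e^{-tk^2}}{(A^2+k^2)^\theta}.\tag{26}$$

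If $\theta<0$, the substitution $k\to k/\sqrt t$ shows that $t^{3/2}$ times the right side is strictly decreasing in $t$. But by (3),

$$t^{3/2}\,\mathbb E\hat Z(t)=\frac1{2\sqrt\pi}\,\mathbb E\int e^{-x^2/4t}\,\nu(dx)$$

is nondecreasing. This excludes the negative integers and completes the proof of Theorem 2.1. ∎

*Remark 6.1.* For $A>0$ and $\theta\geqslant1$, formula (26) determines the mean initial profile, by uniqueness of Laplace transforms in $x^2$. One finds $\mathbb E\,\nu(dx)=x\,\phi(x)\,dx$, where

$$\phi(x)=\frac{2A}{\sqrt\pi\,\Gamma(\theta)}\Big(\frac x{2A}\Big)^{\theta-\frac12}K_{\theta-\frac32}(Ax)$$

and $K_{\theta-3/2}$ is the modified Bessel function. This equals $e^{-Ax}$ when $\theta=1$. In general it behaves like a multiple of $x^{\theta-1}e^{-Ax}$ at infinity.

## 7 Large time limit and the crossover distributions

We now prove Theorem 2.4.

**Convergence.** Put $\eta=t^{-1/3}$, $\varsigma=e^{-s/\eta}$ and $d=\eta\epsilon/2$, taking $\epsilon=1$ in part (i). Use the form (2) of the Pfaffian, and rescale $(w,z)\to\eta(w,z)$ and $(x,y)\to(x,y)/\eta$. Then

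$$\eta\,\Gamma(2\eta w)\to\frac1{2w},\qquad\frac{\sin\pi\eta(w-z)}{\sin\pi\eta(w+z)}\to\frac{w-z}{w+z}.$$

The rescaled symbol $\Phi(\eta w)$ tends to $1$ in part (i), and to $\big(\frac{\epsilon+w}{\epsilon-w}\big)^\theta$ in part (ii).

By (16) and (20), both $|\eta\Gamma(2\eta w)|$ and $|\Phi(\eta w)|$ are at most their values at $w=\epsilon/2$, and these stay bounded. The ratio of sines is at most $Ce^{\pi|w-z|}$. The Gaussian decay of $e^{w^3/3}$ therefore gives dominated convergence of all entries of the kernel, with a uniform bound $Ce^{-\epsilon(x+y)/2}$. By Hadamard's inequality the Fredholm Pfaffians converge, to $F_4(s)$ and to $F^{(\epsilon,\theta)}(s)$ respectively. The limits are continuous and tend to $1$ as $s\to+\infty$.

The left side of (6) equals $\mathbb P(H(t)+\mathcal G\leqslant st^{1/3})$, where $\mathcal G$ is an independent Gumbel variable. So the limits are nondecreasing. Since $t^{-1/3}\mathcal G\to0$, they are also the limits of $\mathbb P(H(t)\leqslant st^{1/3})$.

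**No mass escapes to $-\infty$.** By Proposition 3.3(d), Lemma A.2 and Theorem 2.3,

$$\mathcal F[\Phi_{\mathbf c}\,e^{tw^3/3}]\leqslant\mathcal F[g_{a_0}\,e^{tw^3/3}].$$

Take $a_0=a<1$. As in (21), choose intervals $[a_m,c_m)\subset[a,1]$ such that the sum of their indicators converges weak-$*$ to $(\theta-1)\mathbf 1_{[a,1]}$. In the limit,

$$\mathcal F[g_a^\theta g_1^{1-\theta}e^{tw^3/3}]\leqslant\mathcal F[g_a\,e^{tw^3/3}].$$

Now set $a=\epsilon\eta$ and let $t\to\infty$. We have $g_1(\eta w)\to1$. By (20), the modulus of $g_a^\theta g_1^{1-\theta}$ on the contour is again largest at the real point. So the preceding convergence argument applies to both sides and gives

$$0\leqslant F^{(\epsilon,\theta)}(s)\leqslant F^{(\epsilon,1)}(s).$$

The right side is a distribution function. This proves parts (i) and (ii).

**The right tail.** The first term of $1-F^{(\epsilon,\theta)}(s)$ is the integral over $r>s$ of

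$$-\iint\frac{dw\,dz}{(2i\pi)^2}\,\frac{(w-z)^2}{8wz(w+z)}\Big(\frac{\epsilon+w}{\epsilon-w}\Big)^\theta\Big(\frac{\epsilon+z}{\epsilon-z}\Big)^\theta e^{-r(w+z)+\frac{w^3+z^3}3}.$$

The calculation of Section 6.1, with the branch point now at $\epsilon$, shows that this is asymptotic to

$$\frac{\theta-1}{\Gamma(\theta)^2}\,(2\epsilon)^{2\theta-3}\,r^{2\theta-4}\,e^{\frac23\epsilon^3-2\epsilon r}.$$

With the contours at real part $3\epsilon/4$, Hadamard's inequality bounds the sum of the higher terms by $O(e^{-3\epsilon s})$. Integrating over $r>s$ gives (11). ∎

## 8 Conclusion

The Pfaffian formula of [5] holds for a family of hard-wall initial conditions indexed by an arbitrary bounded measurable function $\theta\geqslant1$ on $[a,\infty)$, with $a>0$. Among pure powers of the wall factor, the admissible exponents are exactly $\{0\}\cup[1,\infty)$. In particular, varying the exponent cannot interpolate between the droplet and the Brownian initial condition.

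Some questions remain open. For non-integer exponents our initial measure comes from a compactness argument, and we have not shown that it is unique or that it has a density. We have not classified all symbols, and we have not treated $a\leqslant0$.

## A The continuum limit

The two lemmas below follow the standard intermediate disorder method [22, 23]. For the hard wall with one special row, see [6].

**Lemma A.1.** *For each $t>0$, the map $x\mapsto\mathcal W_t(x)$ is bounded and continuous from $[0,\infty)$ to $\mathbb L^2$.*

*Proof.* The norm of a three-dimensional Gaussian vector with covariance $vI$ has density at most $Cv^{-1/2}$, whatever its mean. Apply this to the successive transitions of the bridge. With $s_0=0$ and $s_{k+1}=t$, we get

$$\int b_x(\mathbf s,\mathbf y)^2\,d\mathbf y\leqslant\sup_{\mathbf y}b_x(\mathbf s,\mathbf y)\leqslant C^k\sqrt t\,\prod_{i=1}^{k+1}(s_i-s_{i-1})^{-1/2}.$$

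The integral over $\mathbf s$ is at most $C_t^k/\Gamma(\frac{k+1}2)$, uniformly in $x$. This proves boundedness.

For fixed $\mathbf s$, Scheffé's lemma shows that $x\mapsto b_x$ is continuous in $\mathbb L^1(d\mathbf y)$. By the uniform bound it is also continuous in $\mathbb L^2(d\mathbf y)$. Dominated convergence in $\mathbf s$ and $k$ proves continuity. ∎

**Lemma A.2.** *Fix $t>0$ and the parameters of Theorem 2.3, and let $\alpha=\sqrt{n/t}$. Then $e^{2n\psi(\alpha)}\mathcal Z_M(\alpha,\dots,\alpha)$ converges in law to $e^{t/12}\hat Z(t)$, with initial condition $Z_M(x)$.*

*Proof.* Condition on $W$. Put $\mu=\alpha-\frac12$. Since $\psi(\alpha)=\log\mu+\frac1{24\mu^2}+O(\mu^{-4})$, we have $e^{2n\psi(\alpha)}/\mu^{2n}\to e^{t/12}$. It suffices to show that $\mu^{2n}\mathcal Z_M\to\hat Z(t)$ in law.

*The special rows.* Let $F^{(k)}(j)$ be $\mu^j$ times the value in column $j$ of the special row $k$. With $\mathcal E_j=\prod_{i\leqslant j}\mu/\gamma(a_k+\alpha)$, the recursion for that row is solved by

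$$F^{(k)}(j)=\mathcal E_j\Big(W_k+\frac1\mu\sum_{i=1}^j\frac{F^{(k-1)}(i)}{\mathcal E_{i-1}}\Big).$$

The increments of $\log\mathcal E$ have mean $-a_k/\alpha+O(\alpha^{-2})$ and variance $1/\alpha+O(\alpha^{-2})$. By Donsker's theorem and induction on $k$, the process $F^{(M)}(\lfloor\alpha x\rfloor)$ converges in law to $Z_M(x)$, locally uniformly. Each factor of $\mathcal E$ has mean at most $1+1/\alpha$ for $\alpha\geqslant2$. Hence $\mathbb EF^{(M)}(j)\leqslant Ce^{Cj/\alpha}$.

*The bulk rows.* Read a path backwards from the final site $(n,n-1)$, and let $S$ be its column index minus its row index. Then $S$ starts at $1$, makes steps $\pm1$ and stays positive. It reaches the top special row at the time $\tau$ of its $(n-1)$-th upward step, and $\tau=2n-1-S_\tau$.

Let $\mathbf P$ be the law of the simple random walk conditioned to stay positive. It gives such a path the probability $2^{-\tau}S_\tau$. Therefore

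$$\mu^{2n}\mathcal Z_M=\mathbf E\Big[\frac\mu{S_\tau}\,F^{(M)}(S_\tau)\prod_{0\leqslant i<\tau}\omega(i,S_i)\Big].\tag{27}$$

Here the $\omega=2\mu/\gamma(2\alpha)$ are independent, with mean $1$ and variance $1/(2\alpha-2)$. The factor with $i=0$ tends to $1$ and can be dropped.

Write $\pi_m$ for the law of the simple random walk after $m$ steps. The $m$-step transition probability of $S$ is

$$\frac yx\big(\pi_m(y-x)-\pi_m(y+x)\big)\leqslant Cm^{-1/2}.\tag{28}$$

This is immediate for $y\leqslant2x$. For $y>2x$, the usual gradient bound shows that the difference is at most $Cx\,m^{-1}e^{-y^2/Cm}$, which suffices. The ballot formula also gives

$$\mathbf P(S_\tau=j)\leqslant C\alpha^{-3}j^2e^{-j^2/C\alpha^2}.$$

*Truncation.* Insert a factor $\chi(S_\tau/\alpha)$ in (27), where $0\leqslant\chi\leqslant1$ is continuous with compact support in $(0,\infty)$. By the bounds above, the limit superior of the mean error is at most

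$$C\int_0^\infty(1-\chi(x))\,x\,e^{Cx-x^2/C}\,dx.$$

The same bound holds for the corresponding truncation of (3). It tends to $0$ as $\chi\uparrow1$, so we may fix $\chi$.

The function $F^{(M)}$ is independent of $\omega$. By the Skorokhod representation we may treat it as deterministic and locally uniformly convergent. The terminal factor $\mu F^{(M)}(S_\tau)\chi(S_\tau/\alpha)/S_\tau$ is then bounded.

*Chaos expansion.* Expand (27) in the variables $\omega-1$, normalized to have variance one. Rescale time by $2\alpha^2$ and space by $\alpha$, so that each lattice cell has area $\alpha^{-3}$.

We use the following criterion [23, Theorem 2.3]. Consider multilinear expansions in independent centred variables with unit variance and uniformly bounded fourth moments, indexed by shrinking cells. Divide the coefficients of degree $k$ by the cell area to the power $k/2$. Suppose that each resulting kernel converges in $\mathbb L^2$, and that the sum over $k>k_0$ of their squared norms is uniformly small for large $k_0$. Then the expansions converge in law to the corresponding Wiener chaos.

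The moment condition holds for our weights. The rescaled walk converges to the three-dimensional Bessel process, whose density at time $t$ is $x^2q_t(x)$. The explicit transition probability in (28) gives the local limit theorem, and $\tau/2\alpha^2\to t$. Hence the $k$-th rescaled kernel converges pointwise, after reversal of time, to

$$2^{k/2}\int_0^\infty b_x(\mathbf s,\mathbf y)\,\chi(x)\,q_t(x)\,xZ_M(x)\,dx.$$

That kernel is at most $C^k$ times the rescaled joint density of the walk. For fixed $\mathbf s$, these densities converge in $\mathbb L^1(d\mathbf y)$ by Scheffé's lemma. By (28) they are bounded by $C^k\prod_{i\leqslant k}(s_i-s_{i-1})^{-1/2}$, in the time variables of the walk. As in Lemma A.1, the kernels therefore converge in $\mathbb L^2$, with squared norms at most $C^k/\Gamma(\frac k2+1)$.

The criterion applies. Since time reversal preserves the law of the white noise, the limit is the truncated version of (3). ∎

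## References

[1] M. Kardar, G. Parisi and Y.-C. Zhang, *Dynamic scaling of growing interfaces*, Phys. Rev. Lett. 56 (1986).

[2] T. Gueudré and P. Le Doussal, *Directed polymer near a hard wall and KPZ equation in the half-space*, EPL 100 (2012).

[3] A. Borodin, A. Bufetov and I. Corwin, *Directed random polymers via nested contour integrals*, Ann. Phys. 368 (2016).

[4] G. Barraquand, A. Borodin, I. Corwin and M. Wheeler, *Stochastic six-vertex model in a half-quadrant and half-line open asymmetric simple exclusion process*, Duke Math. J. 167 (2018).

[5] A. Krajenbrink and P. Le Doussal, *Replica Bethe Ansatz solution to the Kardar-Parisi-Zhang equation on the half-line*, arXiv:1905.05718.

[6] S. Parekh, *Positive random walks and an identity for half-space SPDEs*, arXiv:1901.09449.

[7] T. Imamura, M. Mucciconi and T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.

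[8] J. Baik and E. M. Rains, *The asymptotics of monotone subsequences of involutions*, Duke Math. J. 109 (2001).

[9] G. Barraquand, A. Krajenbrink and P. Le Doussal, *Half-space stationary Kardar-Parisi-Zhang equation*, arXiv:2003.03809.

[10] G. Barraquand, A. Krajenbrink and P. Le Doussal, *Half-space stationary Kardar-Parisi-Zhang equation beyond the Brownian case*, arXiv:2202.10487.

[11] J. Zeng and X. Zhang, *Stationary log-gamma polymer in half-space*, arXiv:2602.19500.

[12] K. Chen and X. Zhang, *Half-space polynuclear growth: a multipoint Fredholm–Pfaffian formula*, arXiv:2610.16989.

[13] G. Barraquand, A. Borodin and I. Corwin, *Half-space Macdonald processes*, arXiv:1802.08210.

[14] K. Matveev, *Macdonald-positive specializations of the algebra of symmetric functions: proof of the Kerov conjecture*, Ann. Math. 189 (2019).

[15] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press (1994).

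[16] G. Lusztig, *Total positivity in reductive groups*, in Lie Theory and Geometry, Birkhäuser (1994).

[17] H. Matsumoto and M. Yor, *A relationship between Brownian motions with opposite drifts via certain enlargements of the Brownian filtration*, Osaka J. Math. 38 (2001).

[18] L. Petrov, *Parameter permutation symmetry in particle systems and random polymers*, SIGMA 17 (2021).

[19] I. Corwin, T. Seppäläinen and H. Shen, *The strict-weak lattice polymer*, J. Stat. Phys. 160 (2015); N. O'Connell and J. Ortmann, *Tracy-Widom asymptotics for a random polymer model with gamma-distributed weights*, Electron. J. Probab. 20 (2015).

[20] L. C. G. Rogers and J. W. Pitman, *Markov functions*, Ann. Probab. 9 (1981).

[21] I. Corwin, K. Matveev and L. Petrov, *The q-Hahn PushTASEP*, arXiv:1811.06475.

[22] T. Alberts, K. Khanin and J. Quastel, *The intermediate disorder regime for directed polymers in dimension 1+1*, Ann. Probab. 42 (2014).

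[23] F. Caravenna, R. Sun and N. Zygouras, *Polynomial chaos and scaling limits of disordered systems*, J. Eur. Math. Soc. 19 (2017).
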